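\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\AK}{\bar{A}}
\newcommand{\AL}{\underline{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\plim}{p-lim}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{lm}[theorem]{Lemma}
\newtheorem{df}[theorem]{Definition}

\begin{document}
\title{Bounding Causal Sensor Attacks on Linear Gaussian Systems via Time-Varying Dynamic Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic Watermarking guards a control loop against falsified measurements by hiding a random signal in the control input.
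For linear time-varying (LTV) systems, its existing guarantees cover generalized replay attacks.
This paper treats every causal sensor attack by an adversary who knows the model and reads the true measurements, but not the watermark.
For any known LTV system with Gaussian noise and watermark, where the measurement noise and watermark are nondegenerate, we determine how much attack energy can escape detection in $N$ steps.
At fixed error probabilities, and up to factors independent of the system and of $N$, the answer is the value $\cE_N$ of a semidefinite program.
A dual solution gives a quadratic test that enforces this limit, and a primal solution gives a linear attack that reaches it against every test.
Attacks of positive power are therefore uniformly detectable if and only if $\cE_N=o(N)$.
No stability, boundedness, or input rank assumption is needed for these results.
We also give an explicit sliding window test, a square-root law for stable and uniformly excited plants, and examples in which the detection threshold is computed exactly.
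\end{abstract}

\section{Introduction}
A controller that receives its measurements over a network can be misled by anyone who is able to rewrite them.
Dynamic Watermarking answers this threat by adding a secret random signal to the input and checking that the reported measurements respond to it correctly.
Porter et al.\ \cite{Porter2019} brought the method to linear time-varying (LTV) systems, with a guarantee for one parametric family of attacks.
An attacker has no reason to stay inside that family.
This paper determines what a Gaussian watermark can guarantee for a linear Gaussian system when the attacker may use any causal strategy.

\subsection{Attack Models}
A \emph{replay attack} substitutes recorded measurements for current ones \cite{Mo2009}.
A \emph{generalized replay attack} reports a fixed multiple of the true measurement plus the output of an independent simulation \cite{Hespanhol2017,Porter2019}.
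Attackers who know the model can also inject signals that follow unstable plant modes \cite{Mo2010}, or transform the innovations linearly and add noise \cite{Guo2017}.

We consider all \emph{causal attacks}, in which each reported value is an arbitrary randomized function of the true measurements seen so far.
This is the kind of adversary studied by Satchidanandan and Kumar \cite{SK2017}.
The attacker has no sensors of its own and can neither read nor alter the control input.

\subsection{Attack Detection Algorithms}
\subsubsection{Passive Methods}
Detectors that only monitor the measurement residual can be defeated by the attacks above \cite{Mo2009,Mo2010,Guo2017}.
Limits that apply to every detector have been expressed through the Kullback--Leibler divergence \cite{Bai2017}, and the impact of specified attack classes under such a constraint has been estimated by convex optimization \cite{Milosevic2018}.
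In statistics, convex programs are known to yield near-optimal tests between convex sets of parameters \cite{GJN2015}, as well as quadratic change detectors \cite{Cao2018}.
We borrow the principle of building a test by duality.
Our alternatives, however, are arbitrary causal transformations of the data, and their laws need not be Gaussian or have any moments.

\subsubsection{Active Methods}
Mo and Sinopoli \cite{Mo2009} introduced a watermark to expose replay attacks.
Satchidanandan and Kumar \cite{SK2017,SK2016} proved that, for several classes of linear time invariant (LTI) systems, any attack that passes their tests distorts the innovations by a signal of zero power.
The classes in \cite{SK2017} include single-input single-output plants and fully observed plants with a full rank input matrix.
Hespanhol et al.\ \cite{Hespanhol2017} allowed general LTI systems but only generalized replay attacks, and later gave finite sample tests for LTI systems with bounded noise \cite{Hespanhol2019}.
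The work closest to ours is \cite[Theorem III.6]{Porter2019} and its extension to longer input delays \cite[Theorem IV.3]{Porter2020}.
Both are asymptotic sufficient conditions for detecting generalized replay attacks on LTV systems.
We know of no earlier watermarking guarantee against all causal attacks on general LTV systems, and of no matching finite-horizon upper and lower bounds for general LTI systems.

\subsection{Contributions}
Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds on the undetectable energy of causal attacks, for every system in our model and every horizon.
It yields a necessary and sufficient condition for uniform detection of attacks of positive power.
Theorem \ref{thm:window} then analyzes an explicit running statistic.
Its construction gives a square-root law for stable, uniformly excited plants (Corollary \ref{cor:sqrt}).
With a $\chi^2$ check, the statistic also detects generalized replay attacks under weaker hypotheses than those of \cite{Porter2019,Porter2020} (Theorem \ref{thm:replay}).
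Our tests differ from the ones in those papers.

Section \ref{sec:inspire} explains why new tests are needed.
Section \ref{sec:theory} states and proves the main result, Section \ref{sec:practical} develops the running statistic, and Section \ref{sec:examples} works out three examples.
Standard probabilistic facts are collected in the appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.
The positive part $X_+$ of a symmetric matrix is obtained by replacing its negative eigenvalues with zero.
A signal without a time index is stacked over the times $0,\dots,N-1$, and $X_{n,m}$ is the block of a matrix $X$ at times $n,m$.
Such a matrix is \emph{causal} if $X_{n,m}=0$ for $m>n$, and \emph{strictly causal} if this holds for $m\geq n$.
A sequence $(A_n)$ is \emph{exponentially stable} if $\|A_{n-1}\cdots A_m\|\leq c\beta^{n-m}$ for all $n\geq m$, for some $c$ and some $\beta\in(0,1)$.
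Probability in the absence of an attack is denoted $\PP_0$, and limits in probability are denoted $\plim$.
We write $a_N\asymp b_N$ if $a_N/b_N$ lies between two positive constants for large $N$.

\section{Inspiration for a General Guarantee}\label{sec:inspire}
We use the closed loop of \cite{Porter2019}:
\begin{align}
 x_{n+1}&=A_nx_n+B_nu_n+w_n, & u_n&=K_n\hat x_n+e_n,\label{eq:state}\\
 y_n&=y^\circ_n+v_n, & y_n^\circ&=C_nx_n+z_n,\label{eq:output}\\
 \hat x_{n+1}&=(\AK_n+L_nC_n)\hat x_n+B_ne_n-L_ny_n, & x_0&=\hat x_0=0.\label{eq:observer}
\end{align}
Here $x_n\in\mathbb R^p$ is the state, $e_n\in\mathbb R^q$ is the watermark, $y_n^\circ\in\mathbb R^r$ is the true measurement, and $v_n$ is the attack.
We set $\AK_n=A_n+B_nK_n$ and $\AL_n=A_n+L_nC_n$.
The controller observes $e$ and $y$.
The following assumption is in force throughout.

\begin{asmp}\label{asmp:noise}
The vectors $w_n,z_n,e_n$, $n\geq0$, are independent centered Gaussians with covariances $\Sigma_{w,n}\succeq0$, $\Sigma_{z,n}\succ0$, and $\Sigma_e\succ0$.
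All system matrices and covariances are deterministic and known.
\end{asmp}
\noindent After a change of input coordinates, we may and do take $\Sigma_e=I$.

A generalized replay attack has the form
\begin{align}\label{eq:replay}
 v_n=\alpha y_n^\circ+C_n\xi_n+\zeta_n,\qquad \xi_{n+1}=\AK_n\xi_n+\omega_n,\qquad \xi_0=0.
\end{align}
Here $\alpha$ is a constant, and the $\omega_n,\zeta_n$ are independent centered Gaussians with bounded covariances, independent of $(w,z,e)$.
Let $\psi_n=V_n(C_n\hat x_n-y_n)$, where $V_n$ is the inverse square root of the covariance of $C_n\hat x_n-y_n$ without attack.
The tests of \cite{Porter2019} are
\begin{align}\label{eq:oldtests}
 \plim_{N\to\infty}\frac1N\sum_{n<N}\psi_ne_{n-1}^\T=0,\qquad
 \plim_{N\to\infty}\frac1N\sum_{n<N}\psi_n\psi_n^\T=I.
\end{align}
Theorem III.6 of that paper states that an attack \eqref{eq:replay} satisfying \eqref{eq:oldtests} has zero \emph{asymptotic power}, meaning $\plim\|v\|^2/N=0$.
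It assumes bounded system data, full rank covariances, $\sup_n\|\AK_n\|<1$, $\sup_n\|\AL_n\|<1$, and
\begin{align}\label{eq:oldexcite}
 \lim_{N\to\infty}\frac1N\sum_{n<N}C_nB_{n-1}\neq0.
\end{align}

The first average in \eqref{eq:oldtests} is vulnerable to cancellation in time.
Take a scalar system with $A_n=K_n=L_n=0$ and $C_n=\Sigma_{w,n}=1$, and an attack \eqref{eq:replay} with $\alpha=-1$ and $\E\omega_n^2=1$.
Let $(B_{n-1},\Sigma_{z,n},\E\zeta_n^2)$ equal $(2,15,11)$ for even $n$ and $(-1,3,2)$ for odd $n$.
The limit in \eqref{eq:oldexcite} is $1/2$.
For $n\geq1$, the factor $V_n$ is $1/4$ for even $n$ and $1/2$ for odd $n$, so
\[
 \psi_n=\tfrac12(-1)^ne_{n-1}-V_n(\omega_{n-1}+\zeta_n).
\]
These variables are independent standard Gaussians and both tests pass, although the attack has asymptotic power $20$.
Thus the theorem, as stated in the arXiv version, needs an excitation condition that accounts for $V_n$.
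More importantly for us, a test must match its weights to the time-varying response of the plant.
The next section chooses these weights optimally, up to constants.

\section{LTV Dynamic Watermarking Against Causal Attacks}\label{sec:theory}
We begin with the attack model and the goal of the detector.

\begin{df}
An attack is \underline{causal} if each $v_n$ is a measurable function of $(\vartheta,y_0^\circ,\dots,y_n^\circ)$, where $\vartheta$ is a random element independent of $(w,z,e)$.
\end{df}

\begin{df}\label{df:secure}
The system is \underline{securable} if there are tests, the $N$th using the first $N$ samples of $(e,y)$, such that $\PP_0(\textup{alarm})\to0$ and, for every $c>0$,
\[
 \sup_{\textup{causal attacks}}\PP\big(\textup{no alarm and }\|v\|^2\geq cN\big)\to0.
\]
\end{df}

Next, we whiten the measurements.
Let $H$ be the strictly causal matrix with $H_{n,m}=C_nA_{n-1}\cdots A_{m+1}B_m$ for $m<n$.
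The vector $y^\circ-Hu$ is a linear function of $(w,z)$ alone, and its covariance $\Omega$ satisfies $\Omega\succeq\diag(\Sigma_{z,n})\succ0$.
Let $\Omega=MM^\T$ be its Cholesky factorization, with $M$ lower triangular.
Solving \eqref{eq:observer} gives $u=Fe+Jy$, with $F$ causal and $J$ strictly causal.
Define
\begin{align}\label{eq:whiten}
 G=M^{-1}HF,\qquad \nu=M^{-1}(y^\circ-Hu),\qquad d=M^{-1}v,\qquad \rho=M^{-1}(y-Hu)=\nu+d.
\end{align}
The controller can compute the residual $\rho$, which is the normalized innovation sequence of a Kalman filter run on the reported data.
The strictly causal matrix $G$ describes how the watermark enters the whitened measurements.
The blocks of $M$, $G$, $\nu$, and $d$ do not change when $N$ is increased.

\begin{df}
For an $rN\times rN$ matrix $Q\succeq0$, the \underline{stealth index} is
\begin{align}\label{eq:index}
 \cE(Q)=\max\Big\{\tr(Q\Gamma)\ :\ 0\preceq\Gamma\preceq I,\ \ \Delta\text{ causal},\ \
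 \|\Delta G\|_F^2+\|\Delta+\Delta^\T-\Gamma\|_F^2\leq1\Big\},
\end{align}
where $\Gamma$ and $\Delta$ are $rN\times rN$.
We write $\cE_N=\cE(M^\T M)$.
\end{df}

The index is the value of a semidefinite program, and it is monotone, subadditive, and positively homogeneous in $Q$.
The choice $\Delta=0$, $\Gamma=Q/\|Q\|_F$ and the constraint $\Gamma\preceq I$ show that
\begin{align}\label{eq:trivial}
 \|Q\|_F\leq\cE(Q)\leq\tr Q.
\end{align}
We measure an attack by $d^\T Qd$.
For $Q=M^\T M$, this is the attack energy $\|v\|^2$.

\begin{theorem}\label{thm:main}
Let \eqref{eq:state}--\eqref{eq:observer} satisfy Assumption \ref{asmp:noise}.
In parts (i) and (ii), fix $N\geq1$ and a nonzero $Q\succeq0$, and put $\cE=\cE(Q)$.
\begin{enumerate}
\item[(i)] There is a quadratic polynomial $T$ in $(e,y)$ such that, for every $t\geq1$ and every causal attack,
\begin{align}\label{eq:upper}
 \PP_0(T>14t\cE)\leq\exp(-t),\qquad \PP(d^\T Qd>T+16t\cE)\leq2\exp(-t).
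\end{align}
\item[(ii)] For every $\epsilon\in(0,1/4]$, there is a causal attack, linear in $y^\circ$ and in independent Gaussian noise, under which the law of $(e,y)$ is within total variation distance $\epsilon$ of its law without attack, and
\begin{align}\label{eq:lower}
 \PP(d^\T Qd\leq\theta\epsilon\cE)\leq2\sqrt\theta\qquad\text{for all }\theta>0.
\end{align}
\item[(iii)] The system is securable if and only if $\cE_N/N\to0$.
In that case, let $T_N$ be the statistic in (i) for $Q=M^\T M$.
The condition $\plim T_N/N=0$ holds without attack, and every causal attack that satisfies it has zero asymptotic power.
\end{enumerate}
\end{theorem}

To see how the two bounds match, take $Q=M^\T M$ and $t=5$.
The test $T>70\cE_N$ has false alarm probability below $0.01$, and no causal attack injects energy above $150\cE_N$ undetected with probability more than $0.02$.
Conversely, take $\epsilon=1/4$ and $\theta=1/64$.
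Under the attack in (ii), every test with false alarm probability at most $1/4$ satisfies
\begin{align}\label{eq:miss}
 \PP\big(\text{no alarm and }\|v\|^2>\cE_N/256\big)\geq\tfrac34-\tfrac14-\tfrac14=\tfrac14.
\end{align}
The numerical constants have not been optimized.

\subsection{Intermediate Results}
The attacker's observations depend on its own earlier actions through the feedback loop.
Our first step removes this dependence.
Let
\[
 s=Ge+\nu,\qquad \bar M=(I-HJ)^{-1}M.
\]

\begin{lm}\label{lm:reduce}
The vector $(e,\nu)$ is standard Gaussian and independent of $\vartheta$, and under any attack
\begin{align}\label{eq:data}
 y=\bar M(Ge+\rho).
\end{align}
Under a causal attack, each $d_n$ is a measurable function of $(\vartheta,s_0,\dots,s_n)$.
Conversely, every such family of functions is realized by a causal attack.
\end{lm}
\begin{proof}(Lemma \ref{lm:reduce})
The first claim holds because $\nu$ is a whitened linear function of $(w,z)$.
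Substituting $u=Fe+Jy$ in \eqref{eq:whiten} gives \eqref{eq:data} and $y^\circ=Ms+HJy$.
Since $HJ$ is strictly causal, induction on $n$ shows that $y_n^\circ$, $v_n$, and $y_n$ are functions of $(\vartheta,s_0,\dots,s_n)$.
Hence so is $d_n$.
Conversely, the attacker can compute $s_n$ from $y_0^\circ,\dots,y_n^\circ$ and its own earlier reports, using $s=M^{-1}(y^\circ-HJy)$.
It then evaluates $d_n$ and sends $v_n=(Md)_n$.
\end{proof}

Next, we identify the quadratic statistics that arise from the dual of \eqref{eq:index}.
For a symmetric $X\in\mathbb R^{rN\times rN}$ and $Y\in\mathbb R^{rN\times qN}$, call $(X,Y)$ \emph{balanced} if
\begin{align}\label{eq:balanced}
 (2X+YG^\T)_{n,j}=0\qquad\text{whenever }j\leq n.
\end{align}
Write $\sigma(X,Y)=(\|X\|_F^2+\|Y\|_F^2)^{1/2}$.

\begin{lm}\label{lm:dual}
The maximum in \eqref{eq:index} is attained, and
\begin{align}\label{eq:dual}
 \cE(Q)=\min_{(X,Y)\textup{ balanced}}\ \sigma(X,Y)+\tr(Q-X)_+.
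\end{align}
\end{lm}
\begin{proof}(Lemma \ref{lm:dual})
In the Euclidean space of pairs $(X,Y)$ with norm $\sigma$, let $\mathcal V$ be the subspace of pairs $(\Delta+\Delta^\T,\Delta G)$ with $\Delta$ causal.
The inner product of such a pair with $(X,Y)$ is $\tr\big(\Delta^\T(2X+YG^\T)\big)$.
Hence $\mathcal V^\perp$ is the set of balanced pairs.

A matrix $0\preceq\Gamma\preceq I$ is feasible in \eqref{eq:index} exactly when $(\Gamma,0)$ is within distance $1$ of $\mathcal V$.
The feasible $\Gamma$ therefore form a compact set, and the maximum is attained.
The distance condition is equivalent to $\tr(X\Gamma)\leq\sigma(X,Y)$ for all $(X,Y)\in\mathcal V^\perp$.
By homogeneity,
\[
 \inf_{(X,Y)\in\mathcal V^\perp}\ \tr\big((Q-X)\Gamma\big)+\sigma(X,Y)
\]
equals $\tr(Q\Gamma)$ if $\Gamma$ is feasible and $-\infty$ otherwise.
The expression being minimized is continuous, affine in $\Gamma$, and convex in $(X,Y)$, and the set $0\preceq\Gamma\preceq I$ is compact and convex.
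Under these conditions, Sion's minimax theorem \cite{Sion1958} lets us exchange the maximum over $\Gamma$ with the infimum.
The maximum of $\tr((Q-X)\Gamma)$ is $\tr(Q-X)_+$, which gives \eqref{eq:dual}.
The minimum is attained because its objective is continuous and at least $\sigma(X,Y)$.
\end{proof}

To a balanced pair we associate
\[
 \Phi(h)=h^\T Xh+h^\T Ye-\tr X,\qquad b=2X\nu+Ye,\qquad R=\Cov(b)=4X^2+YY^\T.
\]
The controller can evaluate $\Phi(\rho)$, and
\begin{align}\label{eq:expand}
 \Phi(\rho)=\Phi(\nu)+d^\T b+d^\T Xd.
\end{align}
The term $\Phi(\nu)$ is a centered quadratic form in $(\nu,e)$ whose symmetric matrix has Frobenius norm at most $\sigma(X,Y)$.
It is unaffected by the attack.
To hide the last term in \eqref{eq:expand}, an attacker must therefore make $d^\T b$ negative, and the next lemma limits its ability to do so.
The lemma develops an idea of Satchidanandan and Kumar \cite{SK2017}: the part of the noise that the sensor cannot estimate acts as a martingale difference against the attack.
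Here $b$ may be correlated across the whole horizon, and $d$ need not be integrable.

\begin{lm}\label{lm:key}
For every balanced pair, every causal attack, all $\kappa,t>0$, and either choice of sign,
\[
 \PP\Big(\pm d^\T b>\frac{d^\T Rd}{2\kappa}+\kappa t\Big)\leq\exp(-t).
\]
\end{lm}
\begin{proof}(Lemma \ref{lm:key})
We show that
\begin{align}\label{eq:expone}
 \E\exp\big(d^\T b-\tfrac12d^\T Rd\big)=1
\end{align}
whenever each $d_n$ is a function of $(\vartheta,s_0,\dots,s_n)$.
The lemma follows by applying \eqref{eq:expone} to $\pm d/\kappa$ and using Markov's inequality.

Let $\Lambda$ be the lower triangular Cholesky factor of $\Cov(s)=I+GG^\T$, and let $\iota=\Lambda^{-1}s$.
Then $\iota$ is standard Gaussian, and $d_n$ is a function of $(\vartheta,\iota_0,\dots,\iota_n)$.
Put
\[
 \Theta=\E[b\iota^\T]=(2X+YG^\T)(\Lambda^{-1})^\T.
\]
By \eqref{eq:balanced} and the triangularity of $\Lambda$, we have $\Theta_{n,j}=0$ for $j\leq n$.
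The Gaussian vector $b-\Theta\iota$ is independent of $(\vartheta,\iota)$ and has covariance $R-\Theta\Theta^\T$.
With $h=\Theta^\T d$, it follows that
\[
 \E\big[\exp\big(d^\T b-\tfrac12d^\T Rd\big)\,\big|\,\vartheta,\iota\big]
 =\prod_{j=0}^{N-1}\exp\big(h_j^\T\iota_j-\tfrac12\|h_j\|^2\big).
\]
Now $h_j=\sum_{n<j}\Theta_{n,j}^\T d_n$ is a function of $(\vartheta,\iota_0,\dots,\iota_{j-1})$.
Integrating out $\iota_{N-1},\dots,\iota_0$ in this order replaces each factor by $1$, which proves \eqref{eq:expone}.
\end{proof}

We now turn to the attacker.
Like the attacks in \cite{Guo2017}, ours transforms a signal linearly and adds noise.
The transformation is a resolvent, which makes it possible to use a feasible $\Delta$ of arbitrarily large norm.

\begin{lm}\label{lm:attack}
Let $(\Gamma,\Delta)$ be feasible in \eqref{eq:index}, and let $0<\epsilon\leq1/4$.
There is a linear causal attack for which $d$ is a centered Gaussian with $\Cov(d)\succeq\frac89\epsilon\Gamma$, and the Kullback--Leibler divergence of the law of $(e,y)$ from its law without attack is at most $\epsilon^2$.
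\end{lm}
\begin{proof}(Lemma \ref{lm:attack})
Put $\Xi=\Delta+\Delta^\T-\Gamma$, so that $\|\Delta G\|_F^2+\|\Xi\|_F^2\leq1$.
The symmetric part of $I+\epsilon\Delta$ is $I+\frac\epsilon2(\Gamma+\Xi)\succeq\frac78I$.
Thus $U=(I+\epsilon\Delta)^{-1}$ exists and is causal, with $\|U\|\leq8/7$ and $I-U=\epsilon U\Delta$.
The attacker draws $\eta$ in advance, independently of $(w,z,e)$, and uses
\[
 d=(U-I)s+\eta,\qquad \eta\sim\mathcal N\big(0,\ \epsilon U\Gamma U^\T+(I-U)(I-U)^\T\big).
\]
This is a causal attack by Lemma \ref{lm:reduce}.

The residual is $\rho=U\nu+\eta-\epsilon U\Delta Ge$.
Given $e$, it is Gaussian with mean $-\epsilon U\Delta Ge$ and covariance
\[
 U(I+\epsilon\Gamma+\epsilon^2\Delta\Delta^\T)U^\T
 =U\big((I+\epsilon\Delta)(I+\epsilon\Delta)^\T-\epsilon\Xi\big)U^\T
 =I-\epsilon U\Xi U^\T.
\]
The eigenvalues $\mu_i$ of $-\epsilon U\Xi U^\T$ satisfy $|\mu_i|\leq16/49<1/2$, so $\mu_i-\log(1+\mu_i)\leq\mu_i^2$.
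Without attack, $\rho$ is standard Gaussian and independent of $e$.
By \eqref{eq:KL}, the divergence between the two laws of $(e,\rho)$ is at most
\[
 \tfrac12\epsilon^2\big(\|U\Delta G\|_F^2+\|U\Xi U^\T\|_F^2\big)\leq\tfrac12\big(\tfrac87\big)^4\epsilon^2\leq\epsilon^2.
\]
By \eqref{eq:data}, the same bound holds for $(e,y)$.

Finally, $\Cov(s)\succeq I$ gives $\Cov(d)\succeq\epsilon U\Gamma U^\T+2(I-U)(I-U)^\T$.
For any vector $h$, the bound $\Gamma\preceq I$ and the Cauchy--Schwarz inequality yield
\[
 h^\T\Gamma h\leq\big(\|\Gamma^{1/2}U^\T h\|+\|(I-U)^\T h\|\big)^2
 \leq\Big(\frac1\epsilon+\frac12\Big)h^\T\Cov(d)h
 \leq\frac{9}{8\epsilon}h^\T\Cov(d)h.\qedhere
\]
\end{proof}

These four lemmas give the main result.

\begin{proof}(Theorem \ref{thm:main})
\emph{Part (i).}
By \eqref{eq:trivial}, $\cE>0$.
Let $(X,Y)$ attain the minimum in \eqref{eq:dual}, and write $\sigma=\sigma(X,Y)\leq\cE$.
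Define
\[
 Z=(Q-X)_++\frac{R}{4\cE},\qquad T=\Phi(\rho)+2\rho^\T Z\rho.
\]
Then $Z\succeq0$.
Since $\tr R\leq4\sigma^2$, we have $\|Z\|_F\leq\tr Z\leq\tr(Q-X)_++\sigma=\cE$.
Each of the two variables $\Phi(\nu)\pm2\nu^\T Z\nu$ therefore has mean at most $2\cE$ in absolute value, and its quadratic part has Frobenius norm at most $3\cE$.
Lemma \ref{lm:tail} gives, for $t\geq1$,
\begin{align}\label{eq:nulltails}
 \PP\big(\Phi(\nu)+2\nu^\T Z\nu>14t\cE\big)\leq\exp(-t),\qquad
 \PP\big(\Phi(\nu)-2\nu^\T Z\nu<-14t\cE\big)\leq\exp(-t).
\end{align}
The first of these is the false alarm bound in \eqref{eq:upper}.

Under a causal attack, apply Lemma \ref{lm:key} with $\kappa=2\cE$, and note that $X\succeq Q-(Q-X)_+$.
With probability at least $1-\exp(-t)$,
\[
 d^\T b+d^\T Xd\geq d^\T Qd-d^\T Zd-2t\cE.
\]
Since $d=\rho-\nu$, we also have $d^\T Zd\leq2\rho^\T Z\rho+2\nu^\T Z\nu$.
On the same event, \eqref{eq:expand} gives
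\[
 T\geq d^\T Qd+\Phi(\nu)-2\nu^\T Z\nu-2t\cE.
\]
The second bound in \eqref{eq:nulltails} completes the proof of \eqref{eq:upper}.

\emph{Part (ii).}
Apply Lemma \ref{lm:attack} to a maximizer of \eqref{eq:index}.
Pinsker's inequality bounds the total variation distance by $\epsilon$.
Moreover, $\E[d^\T Qd]\geq\frac89\epsilon\cE$, so Lemma \ref{lm:small} bounds the probability in \eqref{eq:lower} by $\sqrt{27\theta/8}\leq2\sqrt\theta$.

\emph{Part (iii).}
Suppose $\cE_N/N\to0$, and let $t_N=\max\{1,(N/\cE_N)^{1/2}\}$.
Then $t_N\to\infty$ and $t_N\cE_N=o(N)$.
Raise an alarm when $T_N>14t_N\cE_N$.
By \eqref{eq:upper}, the false alarm probability tends to zero, and under every causal attack
\[
 \PP\big(\text{no alarm and }\|v\|^2>30t_N\cE_N\big)\leq2\exp(-t_N).
\]
Hence the system is securable.
Without attack, the two bounds in \eqref{eq:upper} give $\plim T_N/N=0$.
Under attack, the second bound shows that $\plim T_N/N=0$ implies $\plim\|v\|^2/N=0$.

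Conversely, suppose $\cE_N\geq cN$ for some $c>0$ and infinitely many $N$.
Any tests with vanishing false alarm probability satisfy \eqref{eq:miss} for all large $N$, under a suitable attack at each horizon.
Definition \ref{df:secure} then fails at the level $c/256$.
\end{proof}

\section{Implementable Statistical Tests}\label{sec:practical}
The statistic $T$ requires solving a program that grows with the horizon.
We now give a balanced pair in closed form whose statistic can be updated online.
Fix a window length $\ell\geq1$, and define
\[
 \gamma_m=\max\Big\{1,\max_{1\leq k\leq\ell}\|G_{m+k,m}\|\Big\},\qquad
 W_n=\sum_{m=\max\{0,n-\ell\}}^{n-1}\gamma_m^{-2}G_{n,m}G_{n,m}^\T.
\]
The Gramian $W_n$ records which measurement directions the last $\ell$ watermarks reach.
Let $\mathcal I_N$ be the set of pairs $(m,n)$ with $0\leq m<n\leq m+\ell$ and $n<N$.
The test statistic is
\begin{align}\label{eq:running}
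 \Phi_N=\sum_{(m,n)\in\mathcal I_N}\gamma_m^{-2}\bigg(\Big\|e_m-\sum_{j=m+1}^nG_{j,m}^\T\rho_j\Big\|^2-\|e_m\|^2-\sum_{j=m+1}^n\|G_{j,m}\|_F^2\bigg).
\end{align}
Each new measurement adds at most $\ell$ terms.
Without attack, the vector inside the first norm is independent of $s_0,\dots,s_n$.
Such variables are familiar from the complementary models of smoothing theory \cite{Weinert1981}.

\begin{theorem}\label{thm:window}
Under Assumption \ref{asmp:noise}, consider any causal attack and let $D_N=\sum_{n<N}d_n^\T W_nd_n$.
For every $N\geq1$ and $t\geq1$, with probability at least $1-4\exp(-t)$,
\begin{align}\label{eq:sandwich}
 \tfrac18D_N-17\ell^3t\sqrt{rN}\ \leq\ \Phi_N\ \leq\ \tfrac32\ell^2D_N+17\ell^3t\sqrt{rN}.
\end{align}
In particular, outside a set of probability zero, $\Phi_N/N\to0$ if and only if $D_N/N\to0$.
\end{theorem}

For $0<\epsilon<1$, the choice $t_N=\log(4N(N+1)/\epsilon)$ makes \eqref{eq:sandwich} hold for all $N$ at once with probability at least $1-\epsilon$.
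Raising an alarm when $\Phi_N>17\ell^3t_N\sqrt{rN}$ thus gives a sequential test whose total false alarm probability is at most $\epsilon$.
The proof rests on the following lemma.

\begin{lm}\label{lm:pair}
Let $W=\diag(W_0,\dots,W_{N-1})$.
There is a balanced pair with $\Phi(\rho)=\Phi_N$ and
\[
 \tfrac14W\preceq X\preceq\ell^2W,\qquad R\preceq8\ell^3X,\qquad 4\sigma(X,Y)\leq9\ell^3\sqrt{rN}.
\]
\end{lm}
\begin{proof}(Lemma \ref{lm:pair})
Let $g_m$ be the $m$th block column of $G$, and let $g_{m,n}$ be obtained by setting its block rows after time $n$ to zero.
Put $X=\sum_{\mathcal I_N}\gamma_m^{-2}g_{m,n}g_{m,n}^\T$, and let the $m$th block column of $Y$ be $-2\gamma_m^{-2}\sum_{n:(m,n)\in\mathcal I_N}g_{m,n}$.
Expanding \eqref{eq:running} shows that $\Phi(\rho)=\Phi_N$.
Furthermore,
\[
 2X+YG^\T=2\sum_{\mathcal I_N}\gamma_m^{-2}g_{m,n}(g_{m,n}-g_m)^\T.
\]
In each term, the first factor is supported on times up to $n$ and the second on times after $n$.
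Hence the pair is balanced.

For any vector $h$,
\[
 h^\T Xh=\sum_{\mathcal I_N}\gamma_m^{-2}\|g_{m,n}^\T h\|^2,\qquad
 h^\T Wh=\sum_{\mathcal I_N}\gamma_m^{-2}\|G_{n,m}^\T h_n\|^2.
\]
The identity $G_{n,m}^\T h_n=g_{m,n}^\T h-g_{m,n-1}^\T h$, with $g_{m,m}=0$, gives $W\preceq4X$.
Each $g_{m,n}^\T h$ is a sum of at most $\ell$ terms $G_{j,m}^\T h_j$, and each $m$ occurs with at most $\ell$ values of $n$.
So the Cauchy--Schwarz inequality gives $X\preceq\ell^2W\preceq\ell^3I$.
Since $\gamma_m\geq1$, it also gives $YY^\T\preceq4\ell X$.
Therefore $R\preceq(4\ell^3+4\ell)X\preceq8\ell^3X$ and $\sigma(X,Y)^2\leq(\ell^6+4\ell^4)rN\leq5\ell^6rN$.
Finally, $4\sqrt5\leq9$.
\end{proof}

\begin{proof}(Theorem \ref{thm:window})
Use the pair from Lemma \ref{lm:pair}.
By Lemma \ref{lm:key} with $\kappa=8\ell^3$, we have $|d^\T b|\leq\frac12d^\T Xd+8\ell^3t$ with probability at least $1-2\exp(-t)$.
By Lemma \ref{lm:tail}, we have $|\Phi(\nu)|\leq9\ell^3t\sqrt{rN}$ with probability at least $1-2\exp(-t)$.
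Substituting both bounds in \eqref{eq:expand} and using $D_N/4\leq d^\T Xd\leq\ell^2D_N$ proves \eqref{eq:sandwich}.
The last claim follows from the Borel--Cantelli lemma with $t=2\log N$.
\end{proof}

The same pair gives a condition for securability that can be checked without solving \eqref{eq:index}.

\begin{cor}\label{cor:sqrt}
For $\lambda>0$, let $k_N$ be the number of times $n<N$ at which $W_n\succeq\lambda I$ fails.
Then
\begin{align}\label{eq:gramian}
 \|\Omega\|_F\leq\cE_N\leq\|\Omega\|\Big(\frac{9\ell^3\sqrt{rN}}{\lambda}+rk_N\Big).
\end{align}
Suppose that $(A_n)$ is exponentially stable and that $C_n$, $\Sigma_{w,n}$, $\Sigma_{z,n}$, and $\Sigma_{z,n}^{-1}$ are bounded.
If $k_N=o(N)$ for some fixed $\ell$ and $\lambda$, then the system is securable.
If $k_N=O(\sqrt N)$, then $\cE_N\asymp\sqrt N$.
\end{cor}
\begin{proof}(Corollary \ref{cor:sqrt})
The matrices $M^\T M$ and $\Omega$ have the same eigenvalues, so \eqref{eq:trivial} gives the lower bound.
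Using the pair $(4X,4Y)$ from Lemma \ref{lm:pair} in \eqref{eq:dual} gives $\cE(W)\leq9\ell^3\sqrt{rN}$.
If $\Pi$ is the coordinate projection onto the $k_N$ exceptional times, then $M^\T M\preceq\|\Omega\|(W/\lambda+\Pi)$.
Monotonicity, subadditivity, and $\cE(\Pi)\leq rk_N$ give the upper bound.
Under the further hypotheses, the blocks of $\Omega$ decay geometrically away from the diagonal, so $\|\Omega\|=O(1)$.
Also $\Omega\succeq\diag(\Sigma_{z,n})$, so $\|\Omega\|_F\geq c\sqrt N$ for some $c>0$.
The remaining claims follow from \eqref{eq:gramian} and Theorem \ref{thm:main}(iii).
\end{proof}

The order $\sqrt N$ parallels the square-root law of covert communication \cite{Bash2013}.

Finally, we return to generalized replay attacks, for which the plant need not be open-loop stable and the watermark need not reach every direction.
Let $\bar H$ be the strictly causal matrix with $\bar H_{n,m}=C_n\AK_{n-1}\cdots\AK_{m+1}B_m$ for $m<n$.

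\begin{theorem}\label{thm:replay}
In addition to Assumption \ref{asmp:noise}, suppose that $B_n,C_n,L_n,\Sigma_{w,n},\Sigma_{z,n}$ are bounded, that $(\AK_n)$ and $(\AL_n)$ are exponentially stable, and that
\begin{align}\label{eq:newexcite}
 \limsup_{N\to\infty}\frac1N\sum_{m<N}\|\bar H_{m+\ell,m}\|^2>0.
\end{align}
Without attack,
\begin{align}\label{eq:newtests}
 \plim_{N\to\infty}\Phi_N/N=0\qquad\text{and}\qquad\plim_{N\to\infty}\|\rho\|^2/N=r.
\end{align}
Every attack of the form \eqref{eq:replay} that satisfies \eqref{eq:newtests} has zero asymptotic power.
\end{theorem}

By Jensen's inequality, \eqref{eq:oldexcite} implies \eqref{eq:newexcite} with $\ell=1$.
Likewise, the delayed condition of \cite[Assumption IV.2]{Porter2020} implies it with $\ell$ equal to the delay.

\begin{proof}(Theorem \ref{thm:replay})
Without attack, \eqref{eq:newtests} follows from Theorem \ref{thm:window} and the law of large numbers.

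We first derive two deterministic bounds.
The hypotheses make $A_n=\AL_n-L_nC_n$ and $B_nK_n=\AK_n-A_n$ bounded.
Without attack, the observer error $\delta_n=\hat x_n-x_n$ and the state satisfy
\[
 \delta_{n+1}=\AL_n\delta_n-w_n-L_nz_n,\qquad x_{n+1}=\AK_nx_n+B_nK_n\delta_n+B_ne_n+w_n.
\]
So $\Cov(y_n)$ is bounded and $\E[ye^\T]=\bar H$.
Comparison with $y=\bar M(Ge+\nu)$ shows that the blocks of $\bar M$ are uniformly bounded and that $\bar H=\bar MG$.
The blocks of $HJ$ are bounded along each fixed diagonal, since they are sums of boundedly many products of $A_n$, $B_nK_n$, $C_n$, and $L_n$.
As $M=(I-HJ)\bar M$, there are constants $c_k$ with
\begin{align}\label{eq:band}
 \|M_{n,j}\|\leq c_k\qquad\text{for }0\leq n-j<k.
\end{align}
Let $a_m=\max_{1\leq k\leq\ell}\|G_{m+k,m}\|$.
The blocks of $\bar H=\bar MG$ are bounded, so $\|\bar H_{m+\ell,m}\|\leq c\min\{1,a_m\}=ca_m/\gamma_m$ for a constant $c$.
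Since $\sum_{n<N}\tr W_n\geq\sum_{m<N-\ell}a_m^2/\gamma_m^2$, condition \eqref{eq:newexcite} gives
\begin{align}\label{eq:trW}
 \limsup_{N\to\infty}\frac1N\sum_{n<N}\tr W_n>0.
\end{align}

Now let an attack \eqref{eq:replay} satisfy \eqref{eq:newtests}, and take $\vartheta=(\omega,\zeta)$.
The vector $d$ is a centered Gaussian.
By \eqref{eq:sandwich}, $\plim D_N/N=0$, so Lemma \ref{lm:small} gives $\E D_N=o(N)$.
From $y^\circ=M\nu+Hu$ and $d=M^{-1}v$, the difference $d_n-\alpha\nu_n$ is a function of $(\vartheta,e,\nu_0,\dots,\nu_{n-1})$, and hence is independent of $\nu_n$.
Thus $\E D_N\geq\alpha^2\sum_{n<N}\tr W_n$, and \eqref{eq:trW} forces $\alpha=0$.

With $\alpha=0$, the vector $d$ is independent of $\nu$.
So $\nu^\T d=\|d\|\chi$ for a standard Gaussian scalar $\chi$, and
\[
 \|\rho\|^2-\|\nu\|^2=\|d\|^2+2\|d\|\chi\geq\tfrac12\|d\|^2-2\chi^2.
\]
The second test gives $\plim\|d\|^2/N=0$, and Lemma \ref{lm:small} gives $\E\|d\|^2=o(N)$.

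It remains to pass from $d$ to $v$.
Fix $k\geq1$ and $n\geq k$, and let $\tilde\E$ denote conditional expectation given $(\omega_j,\zeta_j)_{j\leq n-k}$.
Each $d_j$ with $j\leq n-k$ is a function of these variables.
Therefore
\[
 \tilde\E v_n=C_n\AK_{n-1}\cdots\AK_{n-k+1}\xi_{n-k+1},\qquad
 v_n-\tilde\E v_n=\sum_{j=n-k+1}^nM_{n,j}(d_j-\tilde\E d_j).
\]
The covariance of $\xi_n$ is bounded.
By exponential stability and \eqref{eq:band},
\[
 \E\|v_n\|^2\leq c'\beta^{2k}+kc_k^2\sum_{j=n-k+1}^n\E\|d_j\|^2,
\]
where $c'$ and $\beta<1$ do not depend on $n$ or $k$.
Averaging over $n$ gives $\limsup_N\E\|v\|^2/N\leq c'\beta^{2k}$.
Letting $k\to\infty$ completes the proof.
\end{proof}

\section{Example Results}\label{sec:examples}
We evaluate the stealth index analytically for three systems.
In the first two, $p=r=2$, $C_n=\Sigma_{z,n}=I$, and $K_n$, $L_n$, and $\Sigma_{w,n}$ vanish, so that $M=I$ and $G=H$.
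A fixed parameter $a\geq0$ controls how quickly the watermark fades from the second sensor.

\emph{A fading actuator.}
Let $q=2$, $A_n=0$, and $B_{n-1}=\diag(1,n^{-a})$.
Then
\begin{align}\label{eq:ex1}
 \cE_N\asymp\min\{N,N^{1/2+a}\}.
\end{align}
For the upper bound, note that $(\Delta G)_{n,n-1}=\Delta_{n,n}B_{n-1}$.
Feasibility therefore implies $\sum_{n\geq1}\|\Delta_{n,n}\|_F^2\leq N^{2a}$, and the Cauchy--Schwarz inequality gives $\tr\Gamma\leq2+\sqrt{2N}(2N^a+1)$.
Also $\tr\Gamma\leq2N$.
For the lower bound, let $\Gamma$ be diagonal, equal to $\tau$ on the second sensor at times $N/2\leq n<N$ and zero elsewhere, and let $\Delta=\Gamma/2$.
This pair is feasible for some $\tau\asymp\min\{1,N^{a-1/2}\}$.

\emph{A fading coupling.}
Let $q=1$ and $B_n=(1,0)^\T$, and let the only nonzero entry of $A_{n-1}$ be $n^{-a}$ in position $(2,1)$.
The two sensors read $e_{n-1}$ and $n^{-a}e_{n-2}$ in noise.
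Then
\begin{align}\label{eq:ex2}
 \cE_N\asymp\min\{N,N^{1/2+2a}\}.
\end{align}
With $\ell=2$, we have $W_n=\diag(1,n^{-2a})$ for $n\geq2$.
The upper bound follows from \eqref{eq:gramian} with $\lambda=N^{-2a}$ and from \eqref{eq:trivial}.
For the lower bound, pair the first sensor at time $n-1$ with the second sensor at time $n$, for each $N/2\leq n<N$.
On each pair of coordinates, with $c=n^{-a}$, put
\[
 \Delta=\frac\tau2\begin{bmatrix}0&0\\-c&1\end{bmatrix},\qquad
 \Gamma=\tau\begin{bmatrix}c^2/4&-c/2\\-c/2&1\end{bmatrix},
\]
and set all other entries to zero.
Then $\Delta$ is causal, $\Delta G=0$, and $0\preceq\Gamma\preceq I$ for $0\leq\tau\leq4/5$.
Each pair contributes $\tau^2c^4/16$ to $\|\Delta+\Delta^\T-\Gamma\|_F^2$.
So the choice is feasible for some $\tau\asymp\min\{1,N^{2a-1/2}\}$, which proves \eqref{eq:ex2}.

By Theorem \ref{thm:main}(iii), the first system is securable exactly when $a<1/2$, and the second exactly when $a<1/4$.
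Yet they have the same $\Omega$, and the same $W_n$ for all $n\geq2$ and $\ell\geq2$.
The long-run behavior of these Gramians therefore does not decide securability.
At $a=0$, the second example also shows that one scalar watermark can protect two sensors at the optimal order $\sqrt N$, although $C_nB_{n-1}$ has rank one.

\emph{An integrator.}
Consider the scalar system with $A_n=B_n=C_n=\Sigma_{w,n}=\Sigma_{z,n}=1$ and $K_n=L_n=-1$.
It satisfies the hypotheses of \cite{Porter2019} and of Theorem \ref{thm:replay}.
Here $\Omega-I$ has entries $\min\{n,m\}$, so $\|\Omega\|_F$ and $\tr\Omega$ are both of order $N^2$.
By \eqref{eq:trivial}, $\cE_N\asymp N^2$.
Generalized replay attacks of nonzero power are detected, but the system is not securable.
This agrees with the known vulnerability of modes that are not open-loop stable \cite{Mo2010}.

\section{Conclusion}
For a known LTV system with Gaussian noise and watermark, one semidefinite program determines, up to constant factors, the energy that a causal sensor attack can inject without being detected.
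Its growth with the horizon decides exactly when attacks of positive power are uniformly detectable.
The proofs rely on Gaussian noise, an exact model, and an attacker who observes only the measurements.
Sharp bounds without these restrictions are left open.

\begin{thebibliography}{99}
\bibitem{Porter2019} M.~Porter, P.~Hespanhol, A.~Aswani, M.~Johnson-Roberson, and R.~Vasudevan, ``Detecting generalized replay attacks via time-varying dynamic watermarking,'' arXiv:1909.08111, 2019.
\bibitem{Mo2009} Y.~Mo and B.~Sinopoli, ``Secure control against replay attacks,'' in \emph{Proc. Allerton Conf.}, 2009, pp.~911--918.
\bibitem{Hespanhol2017} P.~Hespanhol, M.~Porter, R.~Vasudevan, and A.~Aswani, ``Dynamic watermarking for general LTI systems,'' in \emph{Proc. IEEE CDC}, 2017, arXiv:1703.07760.
\bibitem{Mo2010} Y.~Mo, E.~Garone, A.~Casavola, and B.~Sinopoli, ``False data injection attacks against state estimation in wireless sensor networks,'' in \emph{Proc. IEEE CDC}, 2010, pp.~5967--5972.
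\bibitem{Guo2017} Z.~Guo, D.~Shi, K.~H. Johansson, and L.~Shi, ``Optimal linear cyber-attack on remote state estimation,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, no.~1, 2017.
\bibitem{SK2017} B.~Satchidanandan and P.~R. Kumar, ``Dynamic watermarking: Active defense of networked cyber-physical systems,'' \emph{Proc. IEEE}, vol.~105, no.~2, pp.~219--240, 2017.
\bibitem{Bai2017} C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, 2017.
\bibitem{Milosevic2018} J.~Milo\v{s}evi\'c, H.~Sandberg, and K.~H. Johansson, ``Estimating the impact of cyber-attack strategies for stochastic control systems,'' arXiv:1811.05410, 2018.
\bibitem{GJN2015} A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Statist.}, vol.~9, no.~2, pp.~1645--1712, 2015.
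\bibitem{Cao2018} Y.~Cao, V.~Guigues, A.~Juditsky, A.~Nemirovski, and Y.~Xie, ``Change detection via affine and quadratic detectors,'' arXiv:1608.00524.
\bibitem{SK2016} B.~Satchidanandan and P.~R. Kumar, ``Secure control of networked cyber-physical systems,'' in \emph{Proc. IEEE CDC}, 2016.
\bibitem{Hespanhol2019} P.~Hespanhol, M.~Porter, R.~Vasudevan, and A.~Aswani, ``Sensor switching control under attacks detectable by finite sample dynamic watermarking tests,'' arXiv:1909.00014, 2019.
\bibitem{Porter2020} M.~Porter, S.~Dey, A.~Joshi, P.~Hespanhol, A.~Aswani, M.~Johnson-Roberson, and R.~Vasudevan, ``Detecting deception attacks on autonomous vehicles via linear time-varying dynamic watermarking,'' arXiv:2001.09859, 2020.
\bibitem{Sion1958} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.
\bibitem{Weinert1981} H.~L. Weinert and U.~B. Desai, ``On complementary models and fixed-interval smoothing,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~4, 1981.
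\bibitem{Bash2013} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013.
\bibitem{Laurent2000} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, no.~5, 2000.
\end{thebibliography}

\appendices
\section{Statistical Background}
The Kullback--Leibler divergence of $\mathcal N(m,\Sigma)$ from $\mathcal N(0,I)$ is
\begin{align}\label{eq:KL}
 \tfrac12\|m\|^2+\tfrac12\sum_i\big(\mu_i-\log(1+\mu_i)\big),
\end{align}
where $\mu_i>-1$ are the eigenvalues of $\Sigma-I$.
Pinsker's inequality states that two laws with divergence $D$ are within total variation distance $\sqrt{D/2}$.

The next two bounds are standard, and we prove them to fix the constants.
The first is a coarse form of the type of inequality in \cite{Laurent2000}.

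\begin{lm}\label{lm:tail}
Let $g$ be a standard Gaussian vector and $\Psi$ a symmetric matrix.
For $t\geq1$ and either sign,
\[
 \PP\big(\pm(g^\T\Psi g-\tr\Psi)>4t\|\Psi\|_F\big)\leq\exp(-t).
\]
\end{lm}
\begin{proof}
It suffices to treat the plus sign with $\|\Psi\|_F=1$.
Let $a_i$ be the eigenvalues of $\Psi/3$, so that $|a_i|\leq1/3$ and $\sum_ia_i^2=1/9$.
Then
\[
 \log\E\exp\big((g^\T\Psi g-\tr\Psi)/3\big)=\sum_i\big(-\tfrac12\log(1-2a_i)-a_i\big)\leq\sum_i\frac{a_i^2}{1-2|a_i|}\leq\frac13.
\]
Markov's inequality bounds the probability by $\exp(1/3-4t/3)\leq\exp(-t)$.
\end{proof}

\begin{lm}\label{lm:small}
Let $S=h^\T Qh$, where $h$ is a centered Gaussian vector and $Q\succeq0$.
If $\E S>0$, then $\PP(S\leq\theta\,\E S)\leq\sqrt{3\theta}$ for all $\theta>0$.
Consequently, if a sequence of such variables tends to zero in probability, then so do their means.
\end{lm}
\begin{proof}
Normalize so that $\E S=1$.
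Then $S$ has the law of $\sum_ia_ig_i^2$, with independent standard Gaussians $g_i$ and weights $a_i\geq0$ that sum to $1$.
By Markov's inequality,
\[
 \PP(S\leq\theta)\leq\exp(\tfrac12)\,\E\exp\Big(-\frac{S}{2\theta}\Big)
 =\exp(\tfrac12)\prod_i\Big(1+\frac{a_i}{\theta}\Big)^{-1/2}
 \leq\exp(\tfrac12)\Big(1+\frac1\theta\Big)^{-1/2}\leq\sqrt{3\theta}.
\]
Taking $\theta=1/12$ gives $\PP(S>\E S/12)\geq1/2$, which proves the last claim.
\end{proof}

\end{document}
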